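# Sobolev acceleration for ReLU networks of every width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev training fits the input derivatives of a target together with its values. Oh, Lyu and Son proved that it improves the condition number for a single ReLU node with Gaussian inputs, and left wider networks open. We prove that the condition number of the mean Hessian of the training loss is nonincreasing in the Sobolev weight, for every width and every target. The result also covers the first layer of deep networks on arbitrary normalized data. For two-layer networks with Gaussian inputs the decrease is strict and its size is unbounded: if the neuron axes are separated by an angle $\Delta$ attained by a nearly parallel pair, the dependence on $\Delta$ drops from at least $\Delta^{-3}$ to $\Delta^{-1}$. We obtain the same separation for local iteration counts of gradient descent. Finally, for the non-symmetric matrix used by Oh, Lyu and Son, we extend their inequality near all two-node teachers and all orthogonal teachers, and show that it can fail with four nodes.

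## 1 Introduction

The speed at which gradient methods train a neural network depends on the loss as well as on the architecture. In scientific computing and in distillation, derivatives of the target are often available and can be built into the loss. This is *Sobolev training* [4]. It is often observed to converge faster than $L^2$ training, an effect known as *Sobolev acceleration*.

Oh, Lyu and Son [9] explained this effect through conditioning. Their main theorem concerns one ReLU node $w$ with Gaussian inputs and a teacher $w^*$ at angle $\theta$. Put $q=\|w^*\|\sin\theta/(2\pi\|w\|)$. For $0<q<1/4$, their proof shows that the $H^1$ loss lowers the condition number from $(1-4q)^{-1}$ to $(1-3q)^{-1}$. Both numbers tend to $1$ at the teacher, so this gain does not change the asymptotic rate. For $K>1$ nodes they study gradient flow with orthonormal teachers and symmetric initializations, and leave the comparison of condition numbers open.

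Our starting point is a structural fact: *the Hessian of the derivative loss is the average of the $L^2$ Hessian over all orthogonal changes of input coordinates.* Such an average moves both ends of the spectrum inward. Our contributions are as follows.

- The Sobolev term never worsens the conditioning of the mean Hessian, at any width. It strictly improves it for two-layer networks with Gaussian inputs and $K\ge2$ (Theorem 2.4).
- For nearly parallel neurons, it reduces the condition number to its cube root, up to factors depending on $K$. The exponent is optimal (Theorem 2.6).
- The gain persists at the teacher and gives an unbounded local speed-up, even against the best step size for $L^2$ training (Theorem 2.7).
- For the particular matrix studied in [9], the comparison holds near two-node teachers and near orthogonal teachers of every width, but not near all teachers (Theorem 2.8).

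### 1.1 Related works

Cocola and Hand [3] proved convergence of Sobolev training for overparameterized networks, and Fisher et al. [5] computed its generalization error for random features. For the $L^2$ student–teacher problem, Tian [14] derived the population gradient, Safran and Shamir [10] computed the Hessian, and Safran, Yehudai and Shamir [11] proved local strong convexity for orthonormal teachers.

The exponents $3$ and $1$ have precedents when the hidden weights are frozen and only output weights are fitted. In one dimension, Cai et al. [2] bound the condition numbers of the mass and stiffness matrices by $O(nh_{\min}^{-3})$ and $O(nh_{\min}^{-1})$. Liu, Mao and Xu [7] find sharp orders for quasi-uniform neurons on spheres. Our results concern the hidden weights, compare the two losses at each individual configuration, and have constants independent of the dimension.

Two of our tools are borrowed. Group averaging as a source of majorization is standard in matrix analysis, and is called twirling in quantum information. Our lower bound for the gate matrix uses the known Hadamard-power argument. The resulting order $\delta/\sqrt{\log K}$ was obtained by Song [13] for the ReLU derivative kernel; see also [1].

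## 2 Theoretical results on Sobolev acceleration

### 2.1 Problem setup

Let $g(x;W)$ be a network with first-layer weights $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, and let $f$ be the target. For $\beta\in[0,1]$, define

$$
\ell_\beta(x;W)=\frac{1-\beta}{2}\,(g-f)^2+\frac\beta2\,\|\nabla_xg-\nabla_xf\|^2 .
$$

Thus $\mathcal L=\mathbb E\,\ell_0$ is the $L^2$ loss, and $2\ell_{1/2}$ is the $H^1$ loss of [9]. We identify $W$ with its stacked columns and use the Euclidean norm. The condition number $\kappa$ of a matrix is the ratio of its largest to its smallest eigenvalue modulus, and is $\infty$ if the matrix is singular.

Because $\nabla_xg$ jumps when a gate switches, differentiation and expectation need not commute. We therefore distinguish

$$
H_\beta(W)=\mathbb E\,\nabla_W^2\ell_\beta(x;W),\qquad M_\beta(W)=D_W\,\mathbb E\,\nabla_W\ell_\beta(x;W).
$$

On a finite data set, away from switches, both equal the Hessian of the training loss. For a continuous distribution, the *mean Hessian* $H_\beta$ is the large-sample limit of these Hessians.

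The matrices compared in [9] are $M_0=\nabla^2\mathcal L$ and $2M_{1/2}$. The latter is not symmetric. It is not the Hessian of the population $H^1$ loss, which has a kink at the teacher. We treat $H_\beta$ in Sections 2.2–2.3 and $M_\beta$ in Section 2.4.

**Assumption 2.1 (Piecewise affine network, normalized inputs).** The network is $g(x;W)=\Phi(W^\top x)$, where $\Phi$ is continuous with finitely many affine pieces and is affine near $W^\top x$ for almost every $x$. Moreover, either $\|x\|^2=d$ almost surely, or $x\sim N(0,I_d)$ and $\Phi$ is positively homogeneous.

This allows ReLU networks of any depth and any finite set of normalized inputs. Put $s(x)=\nabla\Phi(W^\top x)$. For small $V$ we have $g(x;W+V)=g(x;W)+x^\top Vs$ and $\nabla_xg(x;W+V)=(W+V)s$. Hence, for every target,

$$
H_\beta=(1-\beta)A+\beta\,P\otimes I_d,\qquad A=\mathbb E[ss^\top\otimes xx^\top],\qquad P=\mathbb E[ss^\top]. \tag{1}
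$$

Our quantitative results use the model of [9].

**Assumption 2.2 (Two-layer ReLU network, Gaussian inputs).** $g(x;W)=\sum_{j=1}^K\sigma(w_j^\top x)$ with $\sigma(t)=\max(0,t)$ and $K\ge2$, and $x\sim N(0,I_d)$.

Call $W$ *nondegenerate* if every two of its columns are linearly independent.

**Assumption 2.3 (Student–teacher setting).** $f=g(\cdot\,;W^*)$ for a nondegenerate $W^*$.

### 2.2 Optimization landscape for any number of ReLU nodes

**Theorem 2.4 (Comparison of the landscapes).** *Let $0\le\beta<\beta'\le1$.*

1. *Under Assumption 2.1, the spectrum of $H_{\beta'}(W)$ is majorized by that of $H_\beta(W)$. In particular,*
$$
\lambda_{\min}(H_{\beta'})\ge\lambda_{\min}(H_\beta),\qquad \lambda_{\max}(H_{\beta'})\le\lambda_{\max}(H_\beta),\qquad \kappa(H_{\beta'})\le\kappa(H_\beta).
$$
2. *Under Assumption 2.2, all three inequalities are strict at every nondegenerate $W$.*

**Remark 2.5 (Matching the full gradient is optimal).** The same proof gives $\kappa(\mathbb E[ss^\top\otimes Q(x)])\ge\kappa(H_1)$ whenever $Q(x)\succeq0$ has constant positive trace. This covers losses that match derivatives only along prescribed unit directions.

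To measure the gain, let $\theta_{ij}$ be the angle between $w_i$ and $w_j$, and put

$$
\Delta=\min_{i\ne j}\theta_{ij},\qquad \delta=\min_{i\ne j}\min\{\theta_{ij},\pi-\theta_{ij}\},\qquad \mu=\frac{\delta}{54\sqrt{\log 2K}} .
$$

We have $\delta=\Delta$ whenever no angle exceeds $\pi-\Delta$.

**Theorem 2.6 (Cube-root law).** *Under Assumption 2.2, for every nondegenerate $W$ and $\beta\in(0,1]$,*

$$
\kappa(H_0)\ge\frac{3\pi K}{\Delta^3},\qquad \frac{\pi K}{2\Delta}\le\kappa(H_\beta)\le\frac{27K\sqrt{\log 2K}}{\beta\,\delta}.
$$

*Consequently, if $\delta=\Delta$, then*

$$
\frac{\kappa(H_\beta)}{K}\le\frac{13\sqrt{\log 2K}}{\beta}\left(\frac{\kappa(H_0)}{K}\right)^{1/3}.
$$

*The exponent $1/3$ cannot be lowered, even for $K=2$.*

No relation between $K$ and $d$ is required.

### 2.3 Sobolev acceleration for gradient descent

From now on $\Delta,\delta,\mu$ refer to the teacher, and $\rho=\min_i\|w_i^*\|$. We count iterations in a way that is unchanged by rescaling the loss. For $\varepsilon\in(0,1)$, let $T(\varepsilon)$ be the least $t$ such that gradient descent, with some constant step size, satisfies $\|W_t-W^*\|\le\varepsilon\|W_0-W^*\|$ for all $W_0$ in some neighborhood of $W^*$.

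**Theorem 2.7 (Iteration counts).** *Suppose that Assumptions 2.2 and 2.3 hold.*

1. *For the population loss $\mathcal L$, $\;T(\varepsilon)\ge\frac12(3\pi K\Delta^{-3}-1)\log\frac1\varepsilon$.*
2. *Let $0<p<1/2$ and draw $N\ge\max\{d,\;8K\mu^{-1}\log(3K/p)\}$ independent samples. With probability at least $1-2p$, the empirical $L^2$ and $H^1$ losses satisfy*
$$
T_{L^2}(\varepsilon)\ge\frac12\Big(\frac{pK}{\Delta^{3}}-1\Big)\log\frac1\varepsilon,\qquad T_{H^1}(\varepsilon)\le\Big\lceil \frac{20K}{\mu}\log\frac1\varepsilon\Big\rceil .
$$
3. *Let $b=\rho\mu/(4K)$, and let $\operatorname{clip}_b$ be the projection onto the centered ball of radius $b$. If $\|W_0-W^*\|\le b/\sqrt K$, then the population iteration*
$$
W_{t+1}=W_t-\frac1K\Big(\nabla\mathcal L+\mathbb E\big[\operatorname{clip}_b(\nabla_xg-\nabla_xf)\,s^\top\big]\Big)\Big|_{W=W_t}
$$
*satisfies $\|W_t-W^*\|\le(1-\frac{\mu}{2K})^t\,\|W_0-W^*\|$.*

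When $\delta=\Delta$ is small, the speed-up is at least of order $\Delta^{-2}/\sqrt{\log 2K}$. Part 2 concerns unmodified Sobolev training, but its neighborhood depends on the sample. Part 3 gives an explicit neighborhood by using the Huber loss for the derivative mismatch.

### 2.4 The Jacobian of the mean gradient for $K>1$

We now turn to the matrix of [9]. Call $W$ *admissible* if no $w_i$ is collinear with $w_i^*$. This is the restriction $\sin\theta\neq0$ already needed for one node.

**Theorem 2.8 (Extension and its limit).** *Suppose that Assumptions 2.2 and 2.3 hold.*

1. *Suppose that $K=2$ and $0<\beta<1$, or that $K\ge3$, the teacher columns are orthogonal and $0<\beta\le1/2$. Then there is $c=c(W^*,\beta)<1$ such that*
$$
\kappa(M_\beta(W))\le c\,\kappa(\nabla^2\mathcal L(W))
$$
*for every admissible $W$ sufficiently close to $W^*$.*
2. *For $K=2$ and $0<\beta<1$, $\;\limsup_{W\to W^*}\kappa(\nabla^2\mathcal L(W))/\kappa(M_\beta(W))\ge6\beta/\Delta^2$.*
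3. *There are a teacher with $K=4$, $d=3$ and an admissible sequence $W\to W^*$ along which $\kappa(M_{1/2}(W))\to\infty$, while $\kappa(\nabla^2\mathcal L(W))$ stays bounded.*

Part 1 includes the $K>1$ teachers of [9] and imposes no symmetry on the student. Part 3 shows that a theorem covering all teachers is impossible for $M_{1/2}$.

## 3 Conclusion

Sobolev training improves the conditioning of the mean Hessian at every width because it averages the $L^2$ Hessian over orthogonal transformations. For nearly parallel neurons this changes the order of the local iteration count.

Our convergence results and Theorem 2.8 are local, and for deep networks we treat only the first layer. We do not prove a rate for the unclipped population iteration. It also remains open whether the comparison in Theorem 2.8(1) holds for all three-node teachers.

## Appendix A. Proof of theorems

Under Assumption 2.2 we have $s_i=\mathbf 1\{w_i^\top x>0\}$. Write

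$$
u_i=\frac{w_i}{\|w_i\|},\qquad n_{ij}=\frac{u_j-\cos\theta_{ij}\,u_i}{\sin\theta_{ij}} .
$$

For $w,z$ at angle $\theta$, Tian's formula [14] is

$$
h(w,z):=\mathbb E\big[\mathbf 1\{w^\top x>0\}\,\sigma(z^\top x)\,x\big]=\frac1{2\pi}\Big((\pi-\theta)z+\|z\|\sin\theta\,\frac w{\|w\|}\Big). \tag{2}
$$

Differentiating in $z$ gives the off-diagonal $d\times d$ blocks of $A$. Altogether,

$$
P_{ij}=\frac{\pi-\theta_{ij}}{2\pi},\qquad A_{ii}=\tfrac12I,\qquad 2\pi A_{ij}=(\pi-\theta_{ij})I+u_jn_{ji}^\top+u_in_{ij}^\top\quad(i\ne j). \tag{3}
$$

The rank-two term sends $u_i$ to $\sin\theta_{ij}\,u_j$ and $u_j$ to $\sin\theta_{ij}\,u_i$. Hence $2\pi A_{ij}$ has eigenvalues $\pi-\theta_{ij}\pm\sin\theta_{ij}$ on $u_i\pm u_j$, and $\pi-\theta_{ij}$ on their orthogonal complement.

### A.1 Proof of Theorem 2.4

**Part 1.** Let

$$
\mathcal T(H)=\int(I_K\otimes O)\,H\,(I_K\otimes O)^\top dO,
$$

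with Haar probability measure on the orthogonal group of $\mathbb R^d$. This map replaces each block $H_{ij}$ by $(\operatorname{tr}H_{ij}/d)I$.

Under Assumption 2.1,

$$
\operatorname{tr}A_{ij}=\mathbb E\big[s_is_j\|x\|^2\big]=dP_{ij}.
$$

In the Gaussian case this holds because $s$ depends only on $x/\|x\|$, which is independent of $\|x\|$. Thus $\mathcal T(H_\beta)=P\otimes I$, and (1) gives

$$
H_{\beta'}=(1-t)H_\beta+t\,\mathcal T(H_\beta),\qquad t=\frac{\beta'-\beta}{1-\beta}\in(0,1].
$$

So $H_{\beta'}$ is an average of orthogonal conjugates of $H_\beta$. The two traces agree, and the sum of the $k$ largest eigenvalues is a convex, orthogonally invariant function. This proves majorization.

**Part 2.** First, $A\succ0$. Indeed, if $\mathbb E(x^\top Vs)^2=0$, then $Vs=0$ on every open cell cut out by the distinct hyperplanes $u_i^\perp$. Comparing two cells adjacent across $u_i^\perp$ shows that the column $V_i$ vanishes.

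Let $R=A-P\otimes I$. Its blocks are traceless and its diagonal blocks vanish. Put $F(t)=\lambda_{\min}(P\otimes I+tR)$ for $t\in[0,1]$. Part 1 gives $F(t)\le F(0)$. Suppose that equality holds for some $t>0$, and choose $y\ne0$ with $Py=F(0)y$.

The quadratic form $z\mapsto(y\otimes z)^\top R(y\otimes z)$ is then nonnegative and traceless, so it is zero. Thus each $y\otimes z$ with $z\neq0$ minimizes the Rayleigh quotient of $P\otimes I+tR$, and so $R(y\otimes z)=0$. Taking $z=u_i$ in the $i$th block gives

$$
\sum_j\sin\theta_{ij}\;y_ju_j=0\qquad\text{for every }i.
$$

Now $\sqrt2\sin\theta_{ij}=\|u_iu_i^\top-u_ju_j^\top\|_F$. By Schoenberg's theorem [12], the matrix of pairwise distances of two or more distinct points in a Euclidean space is nonsingular. Hence $y_ju_j=0$ for all $j$, a contradiction.

So $F(t)<F(0)$ on $(0,1]$. Since $F$ is concave, it is strictly decreasing. The same argument with signs reversed shows that $\lambda_{\max}(P\otimes I+tR)$ is strictly increasing. Taking $t=1-\beta$ finishes the proof. ∎

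### A.2 Proof of Theorem 2.6

**Largest eigenvalues.** By Cauchy–Schwarz,

$$
\mathbb E(x^\top Vs)^2\le K\sum_i\mathbb E\big[s_i(V_i^\top x)^2\big]=\frac K2\|V\|^2 .
$$

Also $\mathbf 1^\top P\mathbf 1=\mathbb E(\sum_is_i)^2\ge K^2/4$. Theorem 2.4 now gives

$$
K/4\le\lambda_{\max}(H_\beta)\le K/2\qquad(0\le\beta\le1). \tag{4}
$$

**Upper bounds on the smallest eigenvalues.** Choose $i,j$ with $\theta_{ij}=\Delta$. Test $A$ on $V_i=-V_j=u_i+u_j$, with all other columns zero, and test $P$ on $e_i-e_j$. By (3) and Theorem 2.4,

$$
\lambda_{\min}(A)\le\frac{\Delta-\sin\Delta}{2\pi}\le\frac{\Delta^3}{12\pi},\qquad \lambda_{\min}(H_\beta)\le\lambda_{\min}(P)\le\frac\Delta{2\pi}. \tag{5}
$$

**Lower bound on the smallest eigenvalue.** Let $G_{ij}=u_i^\top u_j$. The arcsine series gives

$$
P=\frac14\mathbf 1\mathbf 1^\top+\frac1{2\pi}\sum_{n\ge0}a_nG^{\circ(2n+1)},\qquad a_n=\frac{\binom{2n}n}{4^n(2n+1)},
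$$

where $a_n\ge n^{-3/2}/6$ for $n\ge1$. Every Hadamard power of $G$ is positive semidefinite.

Set $n_0=\lceil\delta^{-2}\log 2K\rceil\le2\delta^{-2}\log 2K$. For $i\neq j$ we have $|G_{ij}|\le\cos\delta\le e^{-\delta^2/2}$. So for $n\ge n_0$, the off-diagonal absolute row sums of $G^{\circ(2n+1)}$ are at most $Ke^{-n\delta^2}\le1/2$. Therefore

$$
\lambda_{\min}(P)\ge\frac1{4\pi}\sum_{n\ge n_0}\frac1{6n^{3/2}}\ge\frac1{12\pi\sqrt{n_0}}\ge\mu. \tag{6}
$$

Since $H_\beta\succeq\beta P\otimes I$, the stated bounds follow from (4)–(6) and $27(3\pi)^{-1/3}<13$.

**Sharpness.** For $K=2$, formula (3) shows that the extreme eigenvalues of $2\pi H_\beta$ are

$$
\pi\pm\big(\pi-\Delta+(1-\beta)\sin\Delta\big). \tag{7}
$$

As $\Delta\to0$, this gives $\kappa(H_0)\sim12\pi/\Delta^3$ and $\kappa(H_\beta)\sim2\pi/(\beta\Delta)$. ∎

### A.3 Proof of Theorem 2.7

In the remaining proofs, $A,P,u_i,n_{ij},\theta_{ij}$ refer to the teacher, whose gate vector is $s^*$.

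**Lemma A.1.** *Let $W=W^*+V$ with $\|V\|<\rho$. Then*

$$
\mathbb P(s\ne s^*)\le\frac{\sqrt K\|V\|}{2\rho},\qquad \|\nabla\mathcal L(W)-AV\|\le\frac{2\sqrt K\|V\|^2}{\rho}.
$$

*Proof.* The angle $\vartheta_i$ between $w_i$ and $w_i^*$ is acute and has sine at most $\|V_i\|/\rho$. Hence $\vartheta_i\le\pi\|V_i\|/(2\rho)$. The event $E_i=\{s_i\ne s_i^*\}$ is a double wedge of probability $\vartheta_i/\pi$. A union bound gives the first claim.

Integrating separately in the plane of the wedge and in its orthogonal complement gives

$$
\mathbb E[\mathbf 1_{E_i}xx^\top]\preceq\frac{2\vartheta_i}\pi I\preceq\frac{\|V_i\|}\rho I .
$$

We have $g-f=x^\top Vs^*+\sum_j(s_j-s_j^*)w_j^\top x$, and $|w_j^\top x|\le|V_j^\top x|$ on $E_j$. Since $\nabla_{w_i}\mathcal L=\mathbb E[s_i(g-f)x]$, every $U$ with $\|U\|=1$ satisfies

$$
\begin{aligned}
|\langle U,\nabla\mathcal L(W)-AV\rangle|
&\le\sum_{i,j}\mathbb E\big[(\mathbf 1_{E_i}+\mathbf 1_{E_j})\,|U_i^\top x|\,|V_j^\top x|\big]\\
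&\le\frac1\rho\sum_{i,j}(\|V_i\|+\|V_j\|)\|U_i\|\|V_j\|\le\frac{2\sqrt K\|V\|^2}\rho .\qquad∎
\end{aligned}
$$

**Part 1.** By Lemma A.1, the map $W_0\mapsto W_t$ with step size $\eta$ has derivative $(I-\eta A)^t$ at $W^*$. Writing $\kappa=\kappa(A)$, the definition of $T$ forces

$$
\varepsilon\ge\|(I-\eta A)^T\|_{\rm op}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T,\qquad\text{so}\qquad T\ge\frac{\kappa-1}2\log\frac1\varepsilon. \tag{8}
$$

Now apply Theorem 2.6.

**Part 2.** Almost surely no sample lies on a teacher hyperplane. Near $W^*$, the two empirical losses are then exactly quadratic and minimized at $W^*$. Their Hessians are $\hat A$ and $\hat A+\hat P\otimes I$, where hats denote sample means. We use four estimates.

- Since $\|s^*\|^2\le K$, the matrix Chernoff bound [15] and (6) give $\lambda_{\min}(\hat P)\ge\mu/2$, except with probability at most $Ke^{-N\mu/(8K)}$.
- An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+t$, except with probability at most $e^{-t^2/2}$ [6]. With $t=\sqrt N$, the sample second-moment matrix has norm at most $9$. Then $\lambda_{\max}(\hat A+\hat P\otimes I)\le10K$.
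- Averaging Rayleigh quotients over the vectors $\mathbf 1\otimes e_k$ gives $\lambda_{\max}(\hat A)\ge K\hat Y$, where $Y=(\mathbf 1^\top s^*)^2\|x\|^2/(K^2d)$. Here $\mathbb EY\ge1/4$ and $\mathbb EY^2\le3$. Nonnegative variables satisfy $\mathbb P(\hat Y\le\mathbb EY-t)\le e^{-Nt^2/(2\mathbb EY^2)}$ [8]. Hence $\lambda_{\max}(\hat A)\ge K/8$, except with probability at most $e^{-N/384}$.
- Markov's inequality for the test vector in (5) gives $\lambda_{\min}(\hat A)\le\Delta^3/(12\pi p)$, except with probability at most $p$.

Since $8K/\mu\ge384$, each of the first three failure probabilities is at most $p/3$. Outside the four exceptional events, $\kappa(\hat A)\ge pK/\Delta^3$, and (8) gives the bound on $T_{L^2}$. Also, an $H^1$ step of size $1/(10K)$ contracts the error by the factor $1-\mu/(20K)$.

**Part 3.** Let $\|V\|\le b/\sqrt K$, so that $\|Vs^*\|\le b$. The two matrices

$$
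\operatorname{clip}_b(\nabla_xg-\nabla_xf)\,s^\top\qquad\text{and}\qquad Vs^*s^{*\top}
$$

agree when $s=s^*$, and both always have norm at most $\sqrt K\,b$. By Lemma A.1, the update direction differs from $(A+P\otimes I)V$ by at most

$$
\frac{(K+2)b}{\rho}\|V\|\le\frac\mu2\|V\| .
$$

By (4) and (6), the spectrum of $A+P\otimes I$ lies in $[\mu,K]$. One step therefore multiplies $\|V\|$ by at most $1-\mu/K+\mu/(2K)$. Induction completes the proof. ∎

### A.4 Proof of Theorem 2.8

For admissible $W$, let $m_i(W)$ be the unit vector along the component of $w_i$ orthogonal to $u_i$.

**Lemma A.2.** *If $W\to W^*$ and $m_i(W)\to m_i$ for all $i$, then $\nabla^2\mathcal L(W)\to A$ and $M_\beta(W)\to M^m$, where*

$$
(M^mV)_i=(AV)_i+\frac\beta{2\pi}\Big(m_i^\top V_i-\sum_{j\ne i}n_{ij}^\top V_j\Big)u_i . \tag{9}
$$

*Proof.* We have

$$
\nabla_{w_i}\mathcal L=\frac{w_i}2+\sum_{j\ne i}h(w_i,w_j)-\sum_jh(w_i,w_j^*).
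$$

Let $\bar w=w/\|w\|$, and let $n$ be the unit vector along the component of $z$ orthogonal to $w$. Differentiating (2) gives

$$
D_wh=\frac{\|z\|\sin\theta}{2\pi\|w\|}\,(I-\bar w\bar w^\top+nn^\top).
$$

In the limit, the $D_wh$ terms with $j\ne i$ cancel in pairs, and the term with $j=i$ vanishes. The $D_zh$ terms tend to $A_{ij}$. Thus $\nabla^2\mathcal L(W)\to A$.

By (2) and the formula for $P_{ij}$,

$$
\mathbb E\nabla_{w_i}\ell_\beta=\nabla_{w_i}\mathcal L-\frac\beta{2\pi}\psi_i\bar w_i,\qquad 
\psi_i=\sum_{j\ne i}\|w_j\|\sin\angle(w_i,w_j)-\sum_j\|w_j^*\|\sin\angle(w_i,w_j^*).
$$

Here $\psi_i\to0$, and $\nabla_{w_j}\psi_i\to n_{ij}$ for $j\ne i$. In $\nabla_{w_i}\psi_i$, the terms with $j\ne i$ cancel in the limit, and the remaining term tends to $-m_i$. This proves (9). ∎

The possible $m$ form a compact set and eigenvalues are continuous. So Part 1 follows once we show $\kappa(M^m)<\kappa(A)$ for every $m$.

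Let $E$ be the span of the teacher columns. The subspace $E^K$ is invariant under $M^m$, and the induced map on the quotient is $P\otimes I$. By Theorem 2.4, the eigenvalues of $P$ lie strictly between the extreme eigenvalues of $A$. It therefore suffices to study the restriction $B$ of $2\pi M^m$ to $E^K$.

**Parts 1 and 2 for $K=2$.** Put $n_1=n_{12}$, $n_2=n_{21}$ and $\xi_i=m_i^\top n_i\in[-1,1]$. In the coordinates $X_{ik}=n_k^\top V_i$, formulas (3) and (9) give

$$
\begin{aligned}
(BX)_{11}&=\pi X_{11}+(\pi-\Delta)X_{21}+\sin\Delta\,X_{22},\\
(BX)_{12}&=\pi X_{12}+(\pi-\Delta)X_{22}+\sin\Delta\,\big((1-\beta)X_{21}+\beta\xi_1X_{11}\big).
\end{aligned}
$$

The other two rows follow by exchanging the indices $1$ and $2$. By Gershgorin's theorem, every eigenvalue lies in the disc $|z-\pi|\le\pi-\Delta+\sin\Delta$. By (7), its real endpoints $0<z_-<z_+$ are the extreme eigenvalues of $2\pi A$. Every other point of the disc has modulus strictly between them.

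Suppose that $z_\pm$ is an eigenvalue. Start from a coordinate of its eigenvector with maximal modulus. Equality in the triangle inequality, applied row by row, forces $X_{11}=X_{12}=\pm X_{21}=\pm X_{22}$. The second row then forces $\xi_1=\pm1$. So $z_+$ and $z_-$ cannot both be eigenvalues, and $\kappa(M^m)<\kappa(A)$.

Now take $m_i=n_i$. The subspace $V_1=V_2$ is invariant, with eigenvalues $2\pi-\Delta\pm\sin\Delta$. On the differences $X_{1k}-X_{2k}$, the induced map has eigenvalues $\Delta\pm(1-\beta)\sin\Delta$. Therefore

$$
\frac{\kappa(A)}{\kappa(M^m)}=\frac{\Delta-(1-\beta)\sin\Delta}{\Delta-\sin\Delta}\ge\frac{6\beta}{\Delta^2},
$$

which proves Part 2.

**Part 1 for orthogonal teachers.** Put $X_{ik}=u_k^\top V_i$, $c_k=\sum_jX_{jk}$ and $m_{ik}=m_i^\top u_k$. Then $m_{ii}=0$, $\sum_km_{ik}^2\le1$, and

$$
\begin{aligned}
(BX)_{ik}&=\tfrac\pi2(X_{ik}+c_k)+X_{ki}\qquad(k\ne i),\\
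(BX)_{ii}&=\tfrac\pi2(X_{ii}+c_i)+(1-\beta)\sum_{j\ne i}X_{jj}+\beta\sum_km_{ik}X_{ik}.
\end{aligned}
$$

*Largest eigenvalue.* Setting $\beta=0$ in these formulas gives $2\pi A$. This map preserves the matrices with constant diagonal $\xi$ and constant off-diagonal $\xi'$, and acts on $(\xi,\xi')$ by a matrix with positive entries. Let $X^0$ be the resulting positive eigenvector, with eigenvalue $\Lambda$. Its equations give

$$
(\Lambda-\tfrac\pi2-K+1)\,\xi=(\Lambda-\tfrac\pi2-1)\,\xi'>0,
$$

so $\xi\ge\xi'$. Since $K\ge3$, we have $\sum_k|m_{ik}|\xi'\le\sqrt{K-1}\,\xi'<(K-1)\xi$.

Let $|B|$ be the entrywise absolute value of $B$. We have shown that $|B|X^0\le\Lambda X^0$, with strict inequality in the diagonal coordinates. The matrix $|B|$ is irreducible, so the Perron–Frobenius theorem shows that the spectral radius of $B$ is less than $\Lambda\le2\pi\lambda_{\max}(A)$.

*Smallest eigenvalue.* Let $Z=B-(\frac\pi2-1)I$. By (5), it is enough to show that all eigenvalues of $Z$ have nonnegative real part.

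The skew-symmetric part of $ZX$ has entries $\frac\pi4(c_k-c_i)$. Hence the range of $Z$ lies in the space of matrices

$$
X=\operatorname{diag}(r)+\Sigma+\Omega,\qquad \Omega_{ik}=\omega_i-\omega_k,\qquad \textstyle\sum_i\omega_i=0,
$$

where $\Sigma$ is symmetric with zero diagonal. Eigenvectors with nonzero eigenvalue lie in the complexification of this space. It thus suffices to prove $\langle X,ZX\rangle\ge0$ for real $X$ of this form.

We have $K\omega=r-c+\Sigma\mathbf 1$, $\;\|\Omega\|^2=2K\|\omega\|^2$, and

$$
\omega^\top\Sigma\mathbf 1=\tfrac12\langle\Sigma,\omega\mathbf 1^\top+\mathbf 1\omega^\top\rangle\le\sqrt{K/2}\,\|\Sigma\|\|\omega\|.
$$

Together these give $\|\Omega\|\le\|\Sigma\|+\sqrt{2/K}(\|r\|+\|c\|)$. Since $\Sigma$ and $\Omega$ are orthogonal,

$$
\|\Sigma+\Omega\|\le\sqrt2\,\|\Sigma\|+\sqrt{2/K}\,(\|r\|+\|c\|).
$$

Expanding the quadratic form, and then minimizing over $\|\Sigma\|$ and $\|c\|$, we obtain

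$$
\begin{aligned}
\langle X,ZX\rangle&\ge\tfrac\pi2\|c\|^2+2\|\Sigma\|^2+(1-\beta)(\operatorname{tr}X)^2+\beta\|r\|^2-\beta\|r\|\,\|\Sigma+\Omega\|\\
&\ge\beta\|r\|^2\Big[1-\sqrt{2/K}-\beta\Big(\frac14+\frac1{\pi K}\Big)\Big].
\end{aligned}
$$

For $K\ge3$ and $\beta\le1/2$, the bracket exceeds $1-0.817-0.179>0$. This completes Part 1.

**Part 3.** Take $\beta=1/2$ and $\phi=1/10$. In $\mathbb R^3$, let $e$ be a unit vector, and let $v,v'\perp e$ be unit vectors at angle $\phi$. For small $a>0$, take the teacher with columns

$$
u_{1},u_2=\cos a\;v\pm\sin a\;e,\qquad u_{3},u_4=\cos a\;v'\pm\sin a\;e .
$$

We construct $m$ and $V\neq0$ with $M^mV=0$.

Let $Q_1=I$, let $Q_2$ be the reflection reversing $e$, let $Q_3$ be the reflection exchanging $v$ and $v'$, and let $Q_4=Q_2Q_3$. Then $u_j=Q_ju_1$. Choose a unit vector $o\perp e,v$, and set

$$
V_1=v+pe+\zeta o,\qquad V_j=(-1)^{j-1}Q_jV_1,\qquad m_j=Q_jm_1 .
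$$

The signs form a character of the group $\{Q_j\}$, so $(M^mV)_j=(-1)^{j-1}Q_j(M^mV)_1$. It suffices to choose $p,\zeta,m_1$ so that $(M^mV)_1=0$.

*Step 1: expansion as $a\to0$.* By (3), the first pair contributes

$$
2\pi(A_{11}V_1+A_{12}V_2)=(2a-\sin2a)\,v+(2\pi-2a-\sin2a)\,p\,e+2a\zeta\,o .
$$

For $j=3,4$, put $\alpha_j=n_{j1}^\top V_j$ and $\gamma_j=n_{1j}^\top V_j$. The second pair contributes

$$
C=\sum_{j=3,4}(\pi-\theta_{1j})V_j+\cos a\,(\alpha_3+\alpha_4)\,v'+\sin a\,(\alpha_3-\alpha_4)\,e+(\gamma_3+\gamma_4)\,u_1 .
$$

The cosines of $\theta_{13}$ and $\theta_{14}$ are $\cos^2a\cos\phi\pm\sin^2a$. Hence $\theta_{1j}=\phi+O(a^2)$ and

$$
\theta_{13}+\theta_{14}-2\phi=2a^2\cot\phi+O(a^4).
$$

By linearity, we may treat the three parts of $V_1$ separately.

- For $V_3=-V_4=v'$, we have
$$
\alpha_j=\pm\cos a\,\frac{\cos\phi-\cos\theta_{1j}}{\sin\theta_{1j}}=\pm(\theta_{1j}-\phi)+O(a^4),\qquad \gamma_j=\pm\cos a\,\frac{1-\cos\phi\cos\theta_{1j}}{\sin\theta_{1j}} .
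$$
The last fraction is stationary at $\theta_{1j}=\phi$. Thus $\gamma_3+\gamma_4=O(a^4)$ and $C=2a^3\cot\phi\;e+O(a^4)$.
- For $V_3=V_4=e$, all $\alpha_j$ and $\gamma_j$ are $O(a)$. Thus $C=2(\pi-\phi)e+O(a)$.
- For $V_3=-V_4=Q_3o$, the numbers $\pm\alpha_j$ and $\pm\gamma_j$ depend on $j$ only through $\theta_{1j}$, and do so smoothly. Thus $\alpha_3+\alpha_4$ and $\gamma_3+\gamma_4$ are $O(a^2)$, and $C=O(a)e+O(a^2)$.

Adding the contributions, with error terms independent of $p$ and $\zeta$,

$$
2\pi(AV)_1=\tfrac43a^3v+2a^3\cot\phi\;e+O(a^4)+p\big[(4\pi-2\phi)e+O(a)\big]+\zeta\big[2a\,o+O(a)e+O(a^2)\big].
$$

*Step 2: the components orthogonal to $u_1$.* The vectors $\nu=\cos a\;e-\sin a\;v=-n_{12}$ and $o$ form an orthonormal basis of $u_1^\perp$. Setting the corresponding components of $(AV)_1$ to zero, and dividing the second equation by $a$, gives

$$
\begin{aligned}
(4\pi-2\phi+O(a))\,p+O(a)\,\zeta&=-2a^3\cot\phi+O(a^4),\\
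O(1)\,p+(2+O(a))\,\zeta&=O(a^3).
\end{aligned}
$$

For small $a$ this linear system is invertible, and its solution satisfies

$$
p=-\frac{\cot\phi}{2\pi-\phi}\,a^3+O(a^4),\qquad \zeta=O(a^3).
$$

*Step 3: the component along $u_1$.* By (9), this component of $(M^mV)_1$ vanishes exactly when $m_1^\top V_1$ equals

$$
\tau:=\sum_{j\ne1}n_{1j}^\top V_j-4\pi\,u_1^\top(AV)_1=-\sin a-p-\tfrac83a^3+O(a^4).
$$

Since $\nu^\top V_1=-\sin a+p\cos a$,

$$
|\nu^\top V_1|-|\tau|=2\Big(\frac{\cot\phi}{2\pi-\phi}-\frac43\Big)a^3+O(a^4).
$$

This is positive for small $a$, because $\cot(1/10)>9.9$ and $2\pi-1/10<6.2$. By the intermediate value theorem, some unit vector $m_1\perp u_1$ satisfies $m_1^\top V_1=\tau$.

Fix such $a$ and $m$. Then $M^m$ is singular, and its trace is $Kd/2>0$. Along $w_j=u_j+\epsilon m_j$ with $\epsilon\downarrow0$, Lemma A.2 gives $\kappa(M_{1/2}(W))\to\infty$, whereas $\kappa(\nabla^2\mathcal L(W))\to\kappa(A)<\infty$. ∎
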